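# A Short Proof of the Computability Theorem for Logical Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ludermir (1992) showed that networks of probabilistic logic nodes (PLNs), weighted regular grammars and probabilistic automata define the same languages. Here a network stores real firing probabilities, and it recognises a pattern when the total probability of its successful paths exceeds a cut-point λ. We give a short, self-contained proof which keeps λ unchanged. It covers arbitrary real weights when 0 < λ < 1, and non-negative weights when λ = 0. The network for a grammar is a single layer with feedback, whose firing probabilities are affine functions of its previous outputs. Its correctness follows from linearity of expectation. The equivalence of weighted grammars and probabilistic automata is obtained as a consequence rather than assumed.

**Key words:** computability, cut-point, logical neural network, probabilistic automaton, weighted regular grammar.

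## 1. Introduction

The networks of McCulloch and Pitts (1943) recognise exactly the regular languages (Kleene, 1956). Ludermir (1992) identified the larger class obtained when the nodes are PLNs and the probability of acceptance is compared with a cut-point. Her result has two parts. In both, 0 ≤ λ < 1.

* **(Theorem 1)** The language generated with cut-point λ by a weighted regular grammar is recognised with cut-point λ by some PLN network. The weights may be any real numbers if λ > 0, and any non-negative numbers if λ = 0.

* **(Theorem 2)** The language recognised with cut-point λ by a PLN network is generated with cut-point λ by some weighted regular grammar.

The one combination left out, negative weights with λ = 0, would make Theorem 1 false (Section 5).

The work lies in Theorem 1. The original proof assembles a network from separate circuits for the different shapes of production rule. Any proof must also deal with two facts. Weights may lie outside [0,1], although firing probabilities may not. And the weights of alternative derivations add, although the probability that at least one of several independent nodes fires is in general not a sum.

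We let a node represent a number by the amount by which its expected output exceeds λ. A node can store any table of probabilities, and in particular an affine one. Expected outputs then obey a linear recurrence, just as the weights of a grammar do. The result is a network N which satisfies, for a small constant η > 0 and every pattern x,

$$P_N(x)-\lambda=\eta^{|x|+1}\,\bigl(p(x)-\lambda\bigr),$$

where $P_N(x)$ is the probability of acceptance and $p(x)$ is the weight of x in the grammar. The two sides have the same sign, which is Theorem 1.

## 2. RAM and PLN Networks

**Definition 1** - A *PLN node* with k input lines is a table $T:\{0,1\}^k\to[0,1]$. When its lines carry the address b, it fires (outputs 1) with probability T(b) and otherwise outputs 0, using fresh independent randomness. A *RAM node* is a PLN node whose entries are all 0 or 1. A *delay node* outputs the bit it received in the preceding time step.

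**Definition 2** - A *PLN network* is a finite set of PLN nodes and delay nodes, connected to each other and to external input lines so that every feedback loop passes through a delay node. The delay nodes have fixed initial outputs. In each time step the binary code of one symbol is placed on the input lines, and the nodes are evaluated in the order of their connections. The *state* of the network is the resulting vector of bits on all its lines. Certain states are designated *final*.

In hardware a memory location holds a q-bit word which stands for a probability. A network uses only finitely many probabilities, so we identify each word with the probability it stands for. The original proof does likewise when it writes the weights of a grammar into memory.

## 3. Automata Theory

Let Σ be a finite alphabet. Its words are called *patterns*, e is the empty pattern, and |x| is the length of x.

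**Definition 3** - A *weighted regular grammar* G has finitely many nonterminals, among them a start symbol S, and finitely many productions A → wB or A → w. Here A and B are nonterminals and $w\in\Sigma^*$. Each production has a real weight, and the weight of a derivation is the product of the weights of its steps. As in Ludermir (1992), each pattern x has finitely many derivations from S, and p(x) is the sum of their weights. The language generated with cut-point λ is

$$L(G,\lambda)=\{x: p(x)>\lambda\}.$$

**Definition 4** - A *probabilistic automaton* has a finite set of states Q, an initial distribution π, a stochastic matrix $\delta_a$ for each a ∈ Σ, and a set F ⊆ Q of final states. With cut-point λ it recognises the patterns $a_1\cdots a_t$ for which

$$\sum_{q_0,\dots,q_t\in Q,\ q_t\in F}\pi(q_0)\,\delta_{a_1}(q_0,q_1)\cdots\delta_{a_t}(q_{t-1},q_t) \tag{1}$$

is greater than λ.

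We review only the earlier work closest to our argument. No result quoted here is used in the proofs.

Probabilistic automata with a cut-point are due to Rabin (1963), and weighted grammars were studied by Salomaa (1969). The description of such weights by matrices goes back to Schützenberger (1961).

Turakainen (1969, 1975) proved that automata with arbitrary real matrices recognise no more languages than probabilistic automata. We borrow his idea of shrinking the signal at every step, so that it becomes a small perturbation of a fixed probability. We also use the customary device of absorbing the cut-point in a constant coordinate. A compact recent proof of his theorem is given by Chen (2026, Theorem 2.5). It transfers the matrices to the space of vectors with zero sum, scales them, and adds them to the uniform stochastic matrix.

De Souto, Ludermir and de Oliveira (2005) established an equivalence between probabilistic automata and single-layer RAM-based networks. (We cite this result from memory and have not compared its proof line by line.) To reach Theorem 1 from a result about automata, one must write the grammar as matrices, make these stochastic, restore the cut-point λ, and then realise the automaton in binary nodes. Our proof keeps the first stage and replaces the other three by one table. This is possible because the firing probabilities of different nodes need not sum to 1, so no normalisation is required.

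Representing signed numbers by the biases of random bits is a technique of stochastic computing (Gaines, 1969). Random updates with affine probabilities, whose expectations evolve linearly, occur in the influence model (Asavathiratham, 2000) and in Bernoulli autoregressive processes (Katselis, Beck and Srikant, 2016). Our contribution is the observation that such an update, centred at the cut-point, proves Theorem 1 directly.

## 4. Probabilistic Recognition Method

### 4.1 Structure of the network

Every pattern is preceded by a start symbol ψ ∉ Σ. Ludermir builds her networks from four kinds of node:

* a *p-and* node stores p at the all-ones address and 0 elsewhere;
* a *p-or* node stores 0 at the all-zeros address and p elsewhere;
* a *complement* node negates its input;
* a *delay* node is as in Definition 1.

These suffice to replace any PLN node T. For each address b, take a T(b)-and node which reads the input lines of T, through complement nodes at the positions where b is 0. Feed all these p-and nodes into one 1-or node. When the address is b, only the p-and node for b can fire, so the output is 1 with probability T(b). We may therefore use arbitrary tables.

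### 4.2 Recognition algorithm

A *path* for x is a sequence of states through which the network N may pass while reading ψx. It is *successful* if its last state is final. The algorithm adds the probabilities of the successful paths and compares the total, $P_N(x)$, with the cut-point. Thus $P_N(x)$ is the probability that N is in a final state after reading ψx, and the language recognised is

$$L(N,\lambda)=\{x:P_N(x)>\lambda\}.$$

This is the four-step algorithm in Section 4.2 of Ludermir (1992), and it is the notion used in her proof of Theorem 2. She also sketches a sample implementation with one variable per node. As printed, that procedure multiplies the values of alternative paths where they meet at a p-or node, so it does not in general compute their total. We therefore take the algorithm itself as the definition. An exact implementation for our single layer, again with one variable per node, is given after the proof of Theorem 1.

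## 5. From Grammars to Neural Networks

**Theorem 1.** *Let G be a weighted regular grammar. Suppose that 0 < λ < 1, or that λ = 0 and the weights are non-negative. Then there is a PLN network N with L(N,λ) = L(G,λ). It may be taken to be a single layer with delayed feedback, or alternatively to consist of p-and, p-or, complement and delay nodes.*

**Proof**

*Step 1. The weights obey a linear recurrence.* Add a nonterminal Z with no productions, and replace each production A → w by A → wZ. Split each production that writes several letters into a chain of one-letter productions through new nonterminals, the first with the original weight and the rest with weight 1. Discard the productions that occur in no derivation of the form $S\Rightarrow^* xZ$.

Every production now has the form A → aB or A → B. Those of the second form contain no cycle, since a cycle would give some pattern infinitely many derivations. Hence the following are finite sums:

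* $p_B(x)$, the total weight of the derivations $S\Rightarrow^* xB$, where the derivation with no steps has weight 1;
* $M_a(A,B)$, the total weight of the derivations $A\Rightarrow^* aB$ whose first step writes the letter a.

We have $p_Z=p$. Cutting a derivation just before it writes its last letter gives

$$p_B(xa)=\sum_A p_A(x)\,M_a(A,B).$$

To subtract the cut-point, add one more index C. Put $M_a(C,C)=1$ and $M_a(C,Z)=-\lambda$, with zeros in the rest of row C and column C. Define the row vector v(x) by $v_C(x)=1$, $v_Z(x)=p(x)-\lambda$, and $v_A(x)=p_A(x)$ for all other A. Row Z of $M_a$ is zero, so

$$v(xa)=v(x)M_a. \tag{2}$$

*Step 2. The network.* Take one PLN node for each coordinate of v. Each node is addressed by the current symbol and, through delay nodes, by the row vector s of the previous outputs of all these nodes. Write Λ = (λ,…,λ). Node j stores the j-th coordinate of

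$$\begin{cases}\Lambda+\eta\,v(e) & \text{at the address }(\psi,s),\\[2pt] \Lambda+\eta\,(s-\Lambda)M_a & \text{at the address }(a,s),\ a\in\Sigma,\end{cases} \tag{3}$$

and stores 0 at any unused address. The entries in (3) are finitely many numbers λ + ηc, where c does not depend on η, and c ≥ 0 if λ = 0. We can therefore fix η > 0 so small that they all lie in [0,1]. The final states are those in which node Z outputs 1.

*Step 3. Expectations.* Let μ(x) be the expected output vector of the layer after reading ψx. Given the previous outputs s, the expected new output vector is (3), which is affine in s. Averaging over s gives

$$\mu(e)-\Lambda=\eta\,v(e),\qquad \mu(xa)-\Lambda=\eta\,\bigl(\mu(x)-\Lambda\bigr)M_a. \tag{4}$$

By (2) and induction on |x|, we get $\mu(x)-\Lambda=\eta^{|x|+1}v(x)$. Coordinate Z of this equation reads

$$P_N(x)-\lambda=\eta^{|x|+1}\,\bigl(p(x)-\lambda\bigr).$$

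Hence L(N,λ) = L(G,λ). The replacement in Section 4.1 gives the version with four kinds of node. ∎

As an example, take λ = 1/2 and the productions S → 0S, S → 1S and S → e, with respective weights $c_0=2$, $c_1=1/2$ and 1/2. A pattern with i zeros and j ones has weight $2^{i-j}/2$. The language therefore consists of the patterns with more zeros than ones, and it is not regular. With η = 1/2 and $d_A=s_A-1/2$, the three PLN nodes have the following tables.

| Node | On ψ | On a ∈ {0,1} |
|---|---|---|
| S | 1 | $1/2+c_a d_S/2$ |
| C | 1 | $1/2+d_C/2$ |
| Z | 1/2 | $1/2+(c_a d_S-d_C)/4$ |

The three comments below are not needed for the proof.

*Implementation.* Recurrence (4) computes $P_N(x)$ exactly and deterministically with one variable per node of the layer, even though the outputs of the nodes may be correlated. If λ and the weights are rational, a rational η makes every stored probability rational.

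*Size.* With n nodes in the layer, the tables (3) have size exponential in n, but this can be avoided. Pad v and the $M_a$ with zeros so that n is a power of 2, and replace node j by a complete binary tree with n leaves. Leaf i reads only the symbol and $s_i$. It stores $\lambda+\eta v_j(e)$ for ψ and $\lambda+n\eta(s_i-\lambda)M_a(i,j)$ for a, with η reduced if necessary. Each inner node stores (b+b′)/2 at the address (b,b′). Given s, the expected output of the root is the average of those of the leaves, which is coordinate j of (3). Step 3 is unchanged, and for fixed Σ the network has O(n²) nodes of bounded size.

*The hypotheses.* With λ = 0, a network recognises x exactly when some successful path uses only transitions of positive probability. A nondeterministic finite automaton can test this, so the language is regular. With a negative weight, on the other hand, a grammar can subtract 1/2 from the weight of every pattern in the example, and so generate a non-regular language at cut-point 0. The sign condition at λ = 0 is therefore necessary.

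It is also necessary to allow real stored probabilities when real weights are allowed. Letting $c_1$ range over (0,1) in the example gives uncountably many languages at cut-point 1/2, and there are only countably many networks with rational tables.

## 6. From Neural Networks to Grammars

This direction is the usual passage from a machine to a grammar, and the argument is essentially Ludermir's.

**Theorem 2.** *For every PLN network N and every 0 ≤ λ < 1 there is a weighted regular grammar G, with weights in [0,1], such that L(G,λ) = L(N,λ).*

**Proof**

The network has a finite set of states Q, and the distribution of its next state depends only on its present state and the next symbol. Let π be the distribution of the state after ψ, let $\delta_a(q,r)$ be the probability of passing from q to r on the symbol a, and let F be the set of final states. These form a probabilistic automaton for which the sum (1) equals $P_N(x)$.

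Given any probabilistic automaton, take as nonterminals its states and a new start symbol S. For q, r ∈ Q and a ∈ Σ, take the productions

* S → q, with weight π(q);
* q → ar, with weight $\delta_a(q,r)$;
* q → e, with weight 1, if q ∈ F.

The derivations of x correspond one-to-one to the terms of (1), and each has the value of its term as its weight. Hence p(x) equals (1), which here is $P_N(x)$. ∎

**Corollary.** *For each 0 ≤ λ < 1, PLN networks, probabilistic automata and weighted regular grammars (with non-negative weights if λ = 0) define the same class of languages with cut-point λ.*

**Proof**

Theorem 1 turns a grammar into a network. The first half of the proof of Theorem 2 turns a network into an automaton, and the second half turns any automaton into a grammar with non-negative weights. Each passage preserves both the language and λ. ∎

## 7. Conclusions

The equivalence of PLN networks, weighted regular grammars and probabilistic automata follows from the table (3) and linearity of expectation. The same table serves for every grammar, so no ordering of the nonterminals and no special circuits for recursion or alternatives are needed. The conversion of arbitrary weights into stochastic matrices is also unnecessary, because the state transition matrices of a network are stochastic already. Turakainen's theorem, in its form for grammars with 0 < λ < 1, is thus recovered as part of the Corollary.
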